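# Beyond Payments: How Exposure Quotas Bound the Price of Anarchy of Hidden Creator Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

When content creators maximize exposure, alone or in groups, top-$K$ recommendation has an unbounded Price of Anarchy (PoA). The usual remedy is to pay them by another metric. We show that it suffices to change how exposure is allocated. We consider finite games with strictly positive relevance scores, in which a group chooses each member's content separately. The platform may leave an $\varepsilon$ fraction of attention blank and may give a creator several slots of a list. In this setting, one polynomial-time recommender has PoA at most $44/(1-\varepsilon)$ over group coarse correlated equilibria, and $6/(1-\varepsilon)$ over pure equilibria. It makes no payments and does not know the groups. The bounds do not depend on the number of creators, the group sizes, $K$, or the attention scores. Forbidding repeated slots costs at most a factor $K$. We also prove two limits. No recommender that treats users separately has a better worst-case guarantee than uniformly random recommendation. If groups of unrestricted size must choose from arbitrary menus of joint plans, the same holds for every recommender, up to a factor $n/(n-1)$ with $n$ creators.

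## 1. Introduction

Exposure is the reward that every content platform hands out. Creators turn it into sponsorships, sales and reputation, whether or not the platform pays them. Many creators also belong to media companies that coordinate their topics, and the platform may not know who belongs to whom.

Yu, Yao & Pan (2025) brought such groups into the Content Creator Competition ($C^3$) game. They proved that exposure rewards have unbounded PoA under top-$K$ recommendation, because a group that controls an audience keeps it however poor its content becomes. They then turned to engagement rewards and proved a bound of $K+1$, for constant attention and temperature at least one. That remedy needs a platform that can change what creators maximize. We ask whether user welfare can be protected by recommendation alone.

Exposure is a poor substitute for money. Its total is limited, and any exposure that is withheld or redirected is taken from users. The platform must therefore hand out nearly all of it, which makes the game nearly constant-sum. A large group can then gain more by copying its rivals than by serving new users.

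We show that a constant guarantee is nevertheless possible. Our *quota recommender* gives each creator a share of all attention proportional to her Shapley value for top-$K$ welfare. It then serves users as well as these quotas allow. For finite games with positive scores and separately chosen content, its PoA is at most $44/(1-\varepsilon)$ over all partitions and all group coarse correlated equilibria (Theorem 5.1). For pure equilibria the bound is $6/(1-\varepsilon)$ (Theorem 4.3). It leaves at most an $\varepsilon$ fraction of attention blank. For $K>1$ it may repeat a creator within a list, and Corollary 5.5 treats lists without repeats. To our knowledge, no constant bound was known for exposure-maximizing creators with arbitrary strategy sets, even for $K=1$ and without groups.

The standard proof, in which each player deviates to its part of the optimum, fails here. We instead split the strongest group in two. One half produces valuable content, and the other half keeps the rivals' credit low.

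Two lower bounds show what the result depends on. Let $r_1$ be the top slot's share of attention. Every recommender that treats users separately has PoA at least $nr_1$, which uniformly random lists essentially attain (Theorem 6.1). If groups of at most $g\ge\max(2,K)$ members have arbitrary menus of joint plans, and so may be unable to split, the optimal PoA is $\Theta(gr_1)$ (Theorem 6.2). Payments still achieve $2$ in that setting.

## 2. Related Work

Ben-Porat & Tennenholtz (2018) designed recommenders for exposure-maximizing providers. Their Shapley mediator shows a provider to a user with probability equal to the provider's Shapley value for that user. They proved that when a blank slot is worthless, both this mediator and the top-1 rule have unbounded PoA for users. Our credits extend theirs to $K$ slots, but we pool them across users and normalize them. Hron et al. (2022) and Jagadeesan et al. (2023) studied the equilibria of exposure games. Hu et al. (2023) used recommendations to punish low effort.

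Yao et al. (2023a) proved a constant PoA for individual creators under engagement rewards, and an unbounded PoA under exposure rewards. Their example with a broad and a focused audience is the model for our Theorem 6.1. Yao et al. (2023b) designed payments for the same game. Our group model and solution concept come from Yu et al. (2025). Coalitions that maximize summed utility were studied earlier in congestion games by Hayrapetyan et al. (2006).

Exposure proportional to merit is a theme of fair ranking (Biega et al., 2018; Singh & Joachims, 2018), and we use the linear programming approach of the latter paper. Mladenov et al. (2020) constrained matchings to keep providers viable. Anagnostides et al. (2026) analyzed the division of a monetary budget in proportion to Shapley values, among agents with private participation costs. Our shares have the same form, but here the budget is the users' own attention and the agents collude. We also use the valid-utility argument of Vetta (2002) and Roughgarden (2015). Our splitting step adapts the familiar fact that a random half of a set keeps half of its submodular value in expectation (Feige et al., 2011).

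## 3. Preliminary

We follow the $C^3$ game with groups, and make the recommender the object of design.

1. **Users and creators.** A user $x$ is drawn from a distribution with finite support. Creator $i\in[n]$ has a finite strategy set $\mathcal S_i$. Content $s_i$ has relevance $\sigma(s_i,x)\in(0,1]$.

2. **Attention.** There are $K\le n$ slots, with attention $r_1\ge\dots\ge r_K>0$ scaled so that $\sum_k r_k=1$. We set $r_k=0$ for $k>K$.

3. **Recommender.** A recommender sees the user distribution and the scores of the current content. It sees neither the strategy sets nor the groups. For each user it draws a list in which every slot holds a creator or is blank. A creator may hold several slots.

4. **Creator utility.** The exposure $u_i(s)$ is the expected total attention of the slots that $i$ holds.

5. **User welfare.** A user gains $r_k\sigma(s_i,x)$ if slot $k$ is the first appearance of creator $i$. Repeats and blanks give nothing. The expected total is the *delivered welfare* $U(s)$. It is at most the *top-$K$ welfare*
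$$W(s)=\mathbb E_x\sum_k r_k\,\sigma_{(k)}(s,x)\le 1,$$
where $\sigma_{(k)}$ is the $k$-th largest score. The benchmark is $\mathrm{OPT}=\max_s W(s)$.

6. **Groups.** The creators are partitioned into groups. Group $C$ chooses $s_C\in\prod_{i\in C}\mathcal S_i$ and receives $Q_C(s)=\sum_{i\in C}u_i(s)$.

In Yu et al. (2025), exposure is a softmax probability that does not enter user welfare. A designer who could set that probability freely would in effect have money. We therefore let the same attention determine both exposure and welfare. For the top-1 rule the two models coincide.

**Definition 3.1** (Group equilibria). A distribution $\alpha$ over profiles is a *group coarse correlated equilibrium* (GCCE) if, for every group $C$ and every $z_C$,
$$\mathbb E_{s\sim\alpha}Q_C(s)\ge \mathbb E_{s\sim\alpha}Q_C(z_C,s_{-C}).$$
It is a *mixed Nash equilibrium* if the groups randomize independently, and a *pure equilibrium* if $\alpha$ is a point mass.

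**Definition 3.2** (PoA). For given $n$ and $r$, the PoA of a recommender is the supremum of $\mathrm{OPT}/\mathbb E_{s\sim\alpha}U(s)$ over all games, partitions and GCCEs $\alpha$.

## 4. The Quota Recommender

### 4.1. Credits and quotas

Let $w(k)=r_1+\dots+r_k$ and $f(k)=w(k)/k$, with $f(0)=r_1$. Then $w$ is concave and nondecreasing, and $f$ is nonincreasing.

A *layer* is a pair $(x,\theta)$ with $\theta\in(0,1)$. Content *covers* it if its score for $x$ exceeds $\theta$. For a full or partial profile $s$, let $N(s)$ count the items covering a layer. Writing $\int$ for $\mathbb E_x\int_0^1 d\theta$, we have $W(s)=\int w(N(s))$. The *credit* of a set $A$ of creators is
$$\phi_A(s)=\int N(s_A)\,f(N(s)).$$
Thus each layer's value is divided equally among those who cover it. The credit $\phi_i(s)$ is the Shapley value of $i$ in the game $A\mapsto W(s_A)$, and it is computed by sorting scores.

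Fix $\varepsilon\in(0,1)$. For $t>0$, put $\gamma(t)=1-\varepsilon+\varepsilon t$.

**Definition 4.1** (Quota recommender). At a profile $s$:

1. Set the quotas $q_i=\gamma(W(s))\,\phi_i(s)/W(s)$.
2. Maximize $\mathbb E_x\sum_{i,k}r_k\sigma(s_i,x)P_{ik}(x)$ over $P\ge0$, subject to
$$\sum_iP_{ik}(x)\le1,\qquad \sum_kP_{ik}(x)\le1,\qquad e_i:=\mathbb E_x\sum_k r_kP_{ik}(x)\le q_i.$$
3. For each user, draw a partial matching of creators to slots with marginals $P(x)$.
4. Give each empty slot to creator $i$ with probability $(q_i-e_i)/(1-\sum_je_j)$, and otherwise leave it blank.

Step 3 uses the Birkhoff–von Neumann theorem: a nonnegative matrix with row and column sums at most one is a mixture of partial matchings. Step 4 is well defined because $\sum_iq_i\le1$, and it is skipped if $\sum_je_j=1$. All steps take polynomial time.

**Lemma 4.2** (Delivery). *At every profile, $u_i(s)=q_i$ for all $i$, and $U(s)\ge\frac{1-\varepsilon}{2}W(s)$.*

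It therefore suffices to bound $W$ at equilibrium.

### 4.2. Pure equilibria

*Example 1.* Let $K=1$, and ignore $\varepsilon$ and negligible scores. One outsider makes content of value $v$. Each member of a group of even size $g\ge4$ can copy her or serve a private niche of value $v/2$.

- If all members copy, then $W=v$ and the outsider's share is $1/(g+1)$.
- If all serve their niches, then $W=(1+g/2)v$, but her share rises to $2/(g+2)$.
- If half of them do each, her share falls to $8/((g+2)(g+4))$.

The group loses by moving to the optimum, but it gains by moving part of the way. For pure equilibria, moves by single members are enough.

**Theorem 4.3.** *In the model of Section 3 with the quota recommender, suppose that no group gains at $s$ by changing one member's strategy. Then $U(s)\ge\frac{1-\varepsilon}{6}\mathrm{OPT}$. In particular, this holds at every pure equilibrium.*

The proofs for this section are in Appendix A.

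## 5. General Case and PoA

A finite game always has a GCCE, and our main result covers all of them.

**Theorem 5.1** (PoA under exposure quotas). *In the model of Section 3 (positive scores, separately chosen content, blanks and repeats allowed), for every $n$, $K$ and $r$, the quota recommender satisfies*
$$\mathrm{PoA}\le\frac{44}{1-\varepsilon}.$$

If every group has vanishing external regret over its joint strategies, all limit points of empirical play are GCCEs. The guarantee then holds for long-run average welfare.

In a GCCE, a deviating group must fix the content of all its members in advance, so the argument for Theorem 4.3 does not apply. We use three lemmas instead. Fix a GCCE $\alpha$ and let $\mu=\mathbb E_\alpha W(s)$. Let
$$M=\max_C\max_{z_C}W(z_C)$$
be the largest value that one group can produce alone, attained by group $D$ with strategy $d$. Let $O=[n]\setminus D$ be the outsiders. Expected total exposure is $\gamma(\mu)$, and we let $y$ be the outsiders' fraction of it.

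**Lemma 5.2** (Reduction to one group). $\mathrm{OPT}\le M+2\mu$.

With Lemma 4.2, this already gives a ratio of $4/((1-\lambda)(1-\varepsilon))$ when no group can supply more than a fraction $\lambda<1$ of OPT. The difficult case is a dominant group.

**Lemma 5.3** (Blocking). *If $M>\mu$, then $y\le\mu/M$, and $D$ has a fixed strategy $b$ with*
$$\mathbb E_{s\sim\alpha}\,\phi_O(b,s_O)\le 2y\mu\Big(1+\frac1{1-y}\Big).$$

So $D$ needs no correlation with the outsiders to keep their credit low. The next lemma combines the blocking strategy $b$ with the productive strategy $d$.

**Lemma 5.4** (Splitting). *For any strategies $b,d$ of $D$, there is a random strategy $\xi$ with $\xi_i\in\{b_i,d_i\}$ such that $W(\xi)\ge W(d)/2$ always, and for every $s_O$,*
$$\mathbb E_\xi\,\phi_O(\xi,s_O)\le\tfrac{12}{5}\,\phi_O(b,s_O).$$

When $M\ge20\mu$, deviating to $\xi$ is strictly profitable, which proves Theorem 5.1. The proofs for this section are in Appendix B.

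Repeats cannot occur when $K=1$. For larger $K$ they can be removed as follows.

**Corollary 5.5** (Lists without repeats).

1. *For every $r$, some recommender that uses only the top slot has PoA at most $44/((1-\varepsilon)r_1)\le44K/(1-\varepsilon)$.*
2. *Suppose $r_k=1/K$ for all $k\le K$. Before play, publicly assign each creator to an independent, uniformly random slot, and run a one-slot quota recommender in each slot. Even if the worst mixed Nash equilibrium follows every assignment, expected delivered welfare is at least $(1-1/e)(1-\varepsilon)\mathrm{OPT}/44$.*

## 6. Limits of Exposure Rewards

Call a recommender *local* if each user's list does not depend on other users' scores. Top-$K$ ranking, softmax sampling and the Shapley mediator are local. So is the *uniform recommender*. It shows user $x$ a uniformly random list of distinct creators with probability $\gamma\big(\frac1n\sum_i\sigma(s_i,x)\big)$, and otherwise shows nothing.

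**Theorem 6.1.** *Every local recommender has PoA at least $nr_1$, even for pure equilibria without groups. The uniform recommender has PoA at most $nr_1/(1-\varepsilon)$.*

Next, call groups *coupled* if each must choose from an arbitrary nonempty subset of $\prod_{i\in C}\mathcal S_i$, unknown to the recommender. An example is a company whose members must all follow one campaign.

**Theorem 6.2.** *Suppose groups are coupled and have at most $g$ members, where $\max(2,K)\le g\le n$.*

1. *Every recommender has PoA at least $(g-1)r_1$, even for pure equilibria.*
2. *The quota recommender has PoA at most $(10gr_1+14)/(1-\varepsilon)$, and the uniform recommender has PoA at most $nr_1/(1-\varepsilon)$.*

Since $gr_1\ge1$, the optimal PoA is $\Theta(gr_1)$. For $g=n$, the uniform recommender is optimal up to a factor $n/((n-1)(1-\varepsilon))$.

By contrast, suppose creators maximize a payment $\phi_i$ and users see top-$K$ lists. Vetta's argument, in the form of Lemma A.1(c), then gives PoA at most $2$ even for coupled groups. So exposure cannot replace money in general. It does so in Theorem 5.1 because groups can divide their members between two tasks. The proofs for this section are in Appendix C.

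*Remark 6.3.* Two further features of the model are needed.

- **Blanks.** If every slot is always filled, the group of all creators is indifferent among all profiles, so the PoA is infinite. This is the obstruction found by Yu et al. (2025).
- **Positive scores.** If zero scores are allowed and earn no exposure, as in their Eq. (3), then no recommender has finite PoA, even for one creator (Appendix C.1).

## 7. Conclusion

With positive scores and separately chosen content, the unbounded loss under exposure rewards can be avoided without payments and without identifying the groups. The platform must pool exposure across users and be willing to withhold a small amount of it.

We do not claim that the constants $6$ and $44$ are optimal. It remains open whether a bound independent of $K$ holds for all GCCEs when repeats are forbidden. Production costs, which are absent here as in Yu et al. (2025), are another open direction. They matter because a group without competitors gains only $\varepsilon$ times the increase in $W$.

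# Appendix

Throughout, $o$ is an optimal profile and $h(t)=\gamma(t)/t$. The function $h$ is positive, decreasing and convex. Under the quota recommender,
$$Q_C(s)=h(W(s))\,\phi_C(s)=\gamma(W(s))\Big(1-\frac{\phi_{-C}(s)}{W(s)}\Big).\tag{1}$$

## A. Proofs for Section 4

### A.1. Properties of credits

**Lemma A.1.**

(a) *In any full or partial profile $s$, the credits sum to $W(s)$, and $\phi_A(s)\le W(s_A)\le W(s)$. Removing a creator lowers no other creator's credit.*

(b) $W(z_C,s_{-C})\le W(s)+\phi_C(z_C,s_{-C})\le W(s)+W(z_C)$.

(c) *Let $A$ be a union of groups, and put $G_A(z,s)=\sum_{C\subseteq A}\phi_C(z_C,s_{-C})$, where the sum is over groups. Then*
$$G_A(z,s)\ge W(z_A)-W(s),\qquad G_A(z,s)+\phi_A(s)\ge\phi_A(z_A,s_{-A}).$$

*Proof.* Part (a) holds on each layer, since $kf(k)=w(k)$, $f$ is nonincreasing and $w$ is nondecreasing. For (b), write $W(z_C,s_{-C})=\phi_{-C}+\phi_C$ and apply (a) to both terms.

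For (c), fix a layer and let $a=N(s_{-A})$, $k=N(s_A)$ and $c=N(z_A)$. Both inequalities are trivial on this layer if $c=0$. Otherwise the integrand of $G_A$ is at least $cf(a+k+c)$, and
$$cf(a+k+c)+w(a+k)\ge w(a+k+c)\ge w(c),$$
$$cf(a+k+c)+kf(a+k)\ge\frac{k+c}{a+k+c}\,w(a+k+c)\ge\frac{c}{a+c}\,w(a+c).$$
Integrating gives the two claims. ∎

### A.2. Proof for Lemma 4.2

Empty slots carry expected attention $1-\sum_je_j$. Step 4 therefore adds $q_i-e_i$ to creator $i$, so $u_i=q_i$. It can only move a creator's first appearance earlier or add a new creator. Hence $U(s)$ is at least the value of the linear program.

Write $W=W(s)$. Since $q_i\ge(1-\varepsilon)\phi_i/W$, and solutions can be scaled down, it suffices to show that the program with quotas $\phi_i/W$ has value at least $W/2$. Dualizing the quota constraints, this value is
$$\min_{\lambda\ge0}\Big\{\frac1W\sum_i\lambda_i\phi_i+H(\lambda)\Big\}.$$
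Here $H(\lambda)$ is the expected maximum weight of a partial matching with weights $r_k(\sigma(s_i,x)-\lambda_i)$.

Fix $\lambda$, and for $t\ge0$ let $A_t=\{i:\lambda_i>t\}$. Matching each user to her best creators outside $A_t$ gives
$$H(\lambda)\ge W(s_{-A_t})-t\ge W-\phi_{A_t}-t.$$
Also $\sum_i\lambda_i\phi_i=\int_0^\infty\phi_{A_t}\,dt$. Averaging over $t\in[0,W]$, the dual objective is at least
$$\frac1W\int_0^W\big(\phi_{A_t}+W-\phi_{A_t}-t\big)\,dt=\frac W2.\qquad∎$$

### A.3. Proof for Theorem 4.3

Write $W=W(s)$ and $\Delta_i=W(o_i,s_{-i})-W(s_{-i})$. On a layer with $N(s)=k$ and $N(o)=c$, the integrand of $\sum_i\Delta_i$ is at least $cr_{k+1}\ge w(c)-w(k)$. Hence $\mathrm{OPT}\le W+\sum_i\Delta_i$. We show that every group satisfies
$$\sum_{i\in C}\Delta_i\le2\phi_C(s).\tag{2}$$
This gives $\mathrm{OPT}\le3W$, and Lemma 4.2 then completes the proof.

Fix $C$ and let $B=\phi_{-C}(s)$. For $i\in C$, put $m_i=W-W(s_{-i})$ and $\delta_i=\phi_{-C}(s_{-i})-B\ge0$. Removing $i$ weakly raises every remaining credit, and the total increase is $\phi_i(s)-m_i$. Thus
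$$m_i+\delta_i\le\phi_i(s).\tag{3}$$

Consider a layer covered by $a\ge1$ members of $C$ and $c\ge1$ others, and let $k=a+c$. It contributes to $\sum_{i\in C}\delta_i$ the amount
$$ac\,\big(f(k-1)-f(k)\big)\le c\,\big(w(k-1)-w(k)+f(k)\big)\le cf(k),$$
where we used $a\le k-1$. Other layers contribute nothing, so
$$\sum_{i\in C}\delta_i\le B.\tag{4}$$

If $i$ switches to $o_i$, the top-$K$ welfare becomes $W'=W-m_i+\Delta_i$. If $C=[n]$, then $Q_C=\gamma(W)$. Stability gives $\Delta_i\le m_i$, and (2) follows from (3).

Otherwise $B>0$, because scores are positive. After the switch, the credit outside $C$ is at most $B+\delta_i$. If $W'>W(1+\delta_i/B)$, both factors in the last expression of (1) strictly increase, contradicting stability. Therefore
$$\Delta_i\le m_i+\delta_i\frac WB=m_i+\delta_i+\frac{\delta_i}{B}\,\phi_C(s).$$
Summing over $i\in C$ and using (3) and (4) gives (2). ∎

## B. Proofs for Section 5

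Unmarked expectations are over $s\sim\alpha$. By (1), if $W(z_D)\ge t>0$, then
$$Q_D(z_D,s_O)\ge\gamma(t)\Big(1-\frac{\phi_O(z_D,s_O)}{t}\Big).\tag{5}$$

### B.1. Proof for Lemma 5.2

Lemma A.1(b) and (c) give
$$\sum_CQ_C(o_C,s_{-C})\ge h(W(s)+M)\,(\mathrm{OPT}-W(s))^+.$$
As a function of $W(s)$, the right side is a product of two nonnegative, nonincreasing convex functions, so it is convex. The equilibrium conditions and Jensen's inequality give
$$\gamma(\mu)\ge h(\mu+M)(\mathrm{OPT}-\mu)\ge\gamma(\mu)\,\frac{\mathrm{OPT}-\mu}{\mu+M}.\qquad∎$$

### B.2. Proof for Lemma 5.3

The claim is trivial if $O$ is empty, so assume it is not.

**Step 1: the outsiders' fraction is small.** Let $D$ deviate to $d$. Since $\phi_O(d,s_O)\le W(s)$, inequality (5) gives
$$\gamma(\mu)(1-y)\ge\gamma(M)(1-\mu/M).$$
Hence $y\le\mu/M<1$.

**Step 2: the outsiders cannot produce much.** Let $V=\max_{z_O}W(z_O)$. We claim that
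$$V\le\mu/(1-y).\tag{6}$$
We may assume $V>\mu$. Take a maximizer $z_O$ and write $G=G_O(z,s)$. Lemma A.1(b) gives
$$\sum_{C\subseteq O}Q_C(z_C,s_{-C})\ge G\,h(W(s)+G).$$
The right side is increasing in $G\ge0$, and $G\ge(V-W(s))^+$ by Lemma A.1(c). It is therefore at least $h(V)(V-W(s))$. The outsiders' equilibrium conditions give
$$\gamma(\mu)\,y\ge\gamma(V)(1-\mu/V)\ge\gamma(\mu)(1-\mu/V),$$
which is (6).

**Step 3: one strategy blocks.** Fix any $z_O$. By Lemma A.1(b) and the second inequality of Lemma A.1(c),
$$\sum_{C\subseteq O}\big[Q_C(z_C,s_{-C})+Q_C(s)\big]\ge h(W(s)+V)\,\phi_O(s_D,z_O).$$
The expectation of the left side is at most $2\gamma(\mu)y$. Now average over an independent $z\sim\alpha$. Put $Z(s_D)=\mathbb E_{z\sim\alpha}\phi_O(s_D,z_O)$, and let $b$ minimize $Z$ over the strategies of $D$. By Jensen's inequality,
$$2\gamma(\mu)y\ge Z(b)\,\mathbb E\,h(W(s)+V)\ge Z(b)\,h(\mu+V)\ge\frac{\gamma(\mu)Z(b)}{\mu+V}.$$
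Thus $Z(b)\le2y(\mu+V)$, and (6) completes the proof. ∎

### B.3. Proof for Lemma 5.4

Number the members of $D$ so that $\phi_1(d)\ge\phi_2(d)\ge\cdots$, with credits taken in the partial profile $d$. Member 1 plays $d_1$. In each pair $(2,3),(4,5),\dots$, an independent fair coin selects one member to follow $d$, and the other follows $b$. A final unpaired member follows $b$.

Let $T$ be the set that follows $d$. By Lemma A.1(a),
$$W(\xi)\ge W(d_T)\ge\phi_T(d)\ge\phi_1(d)+\phi_3(d)+\cdots\ge W(d)/2.$$

For the second claim, fix a layer with $a=N(b)$ and $c=N(s_O)$. If $a=0$ or $c=0$, the outsiders' credit on it cannot increase. Otherwise, let $J\le a$ count the members who follow $b$ and cover the layer. The outsiders' credit on this layer is at most
$$cf(c+J)\le cf(c+a)\,\frac{c+a}{c+J}\le cf(c+a)\,\frac{1+a}{1+J}.$$

For $t\in[0,1]$, the expectation $\mathbb E_\xi t^J$ is a product of independent contributions:

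- A pair with one covering item in $b$ contributes $(1+t)/2$.
- A pair with two contributes $t\le((1+t)/2)^2$.
- A covering unpaired member contributes $t\le(1+t)/2$.

Only member 1 is unaccounted for, so $\mathbb E_\xi t^J\le((1+t)/2)^{a-1}$. Hence
$$\mathbb E_\xi\frac{1+a}{1+J}=(1+a)\int_0^1\mathbb E_\xi t^J\,dt\le2\Big(1+\frac1a\Big)(1-2^{-a}).$$
For $a=1,2,3,4$ this equals $2,\frac94,\frac73,\frac{75}{32}$. These values are below $\frac{12}5$, and so is the value for every $a\ge5$. Integrating over layers completes the proof. ∎

### B.4. Proof for Theorem 5.1

Suppose $M\ge20\mu$. Lemma 5.3 gives $y\le1/20$ and a strategy $b$ with $\mathbb E\,\phi_O(b,s_O)\le\frac{78}{19}y\mu$. Draw $\xi$ from Lemma 5.4, independently of $s$.

The equilibrium condition for $D$ holds for each realization of $\xi$, so it holds on average. Applying (5) with $t=M/2$,
$$\gamma(\mu)(1-y)\ge\gamma(M/2)\Big(1-\frac2M\cdot\frac{12}5\cdot\frac{78}{19}\,y\mu\Big)\ge\gamma(M/2)(1-y),$$
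because $2\cdot\frac{12}5\cdot\frac{78}{19}=\frac{1872}{95}<20$. This is impossible, since $y<1$ and $\gamma(M/2)>\gamma(\mu)$.

Hence $M<20\mu$, and Lemma 5.2 gives $\mathrm{OPT}<22\mu$. By Lemma 4.2,
$$\mathbb E\,U(s)\ge\frac{1-\varepsilon}{2}\,\mu\ge\frac{1-\varepsilon}{44}\,\mathrm{OPT}.\qquad∎$$

### B.5. Proof for Corollary 5.5

(1) Generate the quota recommender's list, pick slot $k$ with probability $r_k$, and show only its content, in the top slot. Every exposure is multiplied by $r_1$, so the equilibria do not change. Delivered welfare is at least $r_1U(s)$, and $r_1\ge1/K$.

(2) Fix the assignment. A group's utility is a sum over slots, and each creator affects only her own slot. A group can change its members' content in one slot while keeping its distribution elsewhere. So a mixed Nash equilibrium induces a GCCE in each slot's game.

By Theorem 5.1, each slot delivers at least $(1-\varepsilon)/44$ of the best value it could deliver under $o$. Summed over slots and averaged over assignments, those best values equal
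$$\int\big(1-(1-1/K)^{N(o)}\big)\ge(1-1/e)\int\frac{\min\{N(o),K\}}K=(1-1/e)\,\mathrm{OPT}.\qquad∎$$

## C. Proofs for Section 6

In the lower bounds, we identify content with its vector of scores.

### C.1. Proof for Theorem 6.1 and Remark 6.3

Suppose a local recommender guarantees a ratio $R$ with $1\le R<nr_1$. Choose $p>0$ with $1/n+2p<r_1/R$, and take two users of masses $1-p$ and $p$. Put $\tau=pr_1/(2R)$ and $\delta=p\tau$.

When all scores equal $\delta$, some creator $i$ gets at most $1/n$ of the first user's attention. Fix every other creator at $(\delta,\delta)$. Consider the broad content $(\tau,\tau)$ and the focused content $(\delta,1)$ for creator $i$.

If only the broad content is available, the guarantee requires $r_1\tau/R\le U\le\tau u_i+\delta$. So it earns exposure at least $r_1/R-p$. By locality, the focused content earns at most $1/n+p$, which is less. When both are available, the broad content is therefore an equilibrium. It has $U\le\tau$, while $\mathrm{OPT}\ge pr_1=2R\tau$, a contradiction.

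For the uniform recommender, let $v_i=\mathbb E_x\sigma(s_i,x)$, and let $\bar v$ be the average of the $v_i$. Every creator receives $\gamma(\bar v)/n$. In a GCCE, each group therefore maximizes $\sum_{i\in C}v_i$ almost surely, whether or not it is coupled. So $\bar v$ is maximal. The bound follows from $U\ge(1-\varepsilon)\bar v$ and $\mathrm{OPT}\le nr_1\max_s\bar v$.

For the second part of Remark 6.3, take $n=K=1$, any $R\ge1$, $0<p<1/R$, the same formula for $\tau$, and $\delta=0$. The broad content must earn at least $1/R$, while the focused content earns at most $p$. The same contradiction follows. ∎

### C.2. Proof for Theorem 6.2

**Lower bound.** Suppose a recommender guarantees a ratio $R$ at pure equilibria, where $1\le R<(g-1)r_1$. If profiles $s,s'$ differ only on $C\subseteq[g]$, then
$$W(s')>R\,W(s)\ \Longrightarrow\ Q_C(s')>Q_C(s).\tag{7}$$
Otherwise, give $C$ the menu $\{s_C,s'_C\}$ and give every other creator a single strategy. Then $s$ is an equilibrium that violates the guarantee.

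Take $g$ equally likely users, indexed modulo $g$. For a level $\tau$, define three kinds of profile, with all unspecified scores equal to $\delta$:

- $\mathrm{solo}_i(\tau)$, for $i\in[g]$: creator $i$ scores $\tau$ for every user.
- $\mathrm{clone}_x(\tau)$: all creators in $[g]$ score $\tau$ for user $x$.
- $\mathrm{spread}_{j,c}(\tau)$, for $j,c\in[g]$: each $i\in[g]\setminus\{j\}$ scores $\tau$ for user $i+c$.

Fix an integer $L$ and put $\eta=1/L$. Choose levels $0<\tau_1<\dots<\tau_{2L}\le1$ with $\tau_{l+1}>(Rg/r_1)\tau_l$. Choose $0<\delta\le\eta\tau_1$ so small that, at every level,
$$W(\mathrm{spread})\ge r_1\tau\,\frac{g-1}g>R\Big(\frac\tau g+\delta\Big)\ge R\,W(\mathrm{clone}).$$
Every profile at level $\tau$ has $r_1\tau/g\le W\le\tau$. So moving to a higher level multiplies $W$ by more than $R$.

By (7), the total exposure $Q_{[g]}$ at any higher-level profile exceeds that at any lower-level profile. Split the levels into $L$ consecutive pairs. Their ranges of $Q_{[g]}$ span disjoint subintervals of $[0,1]$. For some pair $\tau'<\tau$, all values of $Q_{[g]}$ therefore lie in one interval $[E,E+\eta]$.

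If two profiles at these levels agree on creator $i\in[g]$, then (7) with $C=[g]\setminus\{i\}$ gives
$$W(s')>R\,W(s)\ \Longrightarrow\ u_i(s')\le u_i(s)+\eta.\tag{8}$$

Let $a_i$ be the average of $u_i(\mathrm{clone}_x(\tau))$ over $x$. Then $\sum_{i\le g}a_i\in[E,E+\eta]$. For $i\ne j$, creator $i$ has the same content in $\mathrm{spread}_{j,c}(\tau)$ and $\mathrm{clone}_{i+c}(\tau)$. Applying (8) and averaging over $c$,
$$\frac1g\sum_cu_j(\mathrm{spread}_{j,c}(\tau))\ge E-\sum_{i\ne j}(a_i+\eta)\ge a_j-g\eta.$$

For $i\neq j$, creator $j$ has the same content in $\mathrm{spread}_{j,c}(\tau)$ and $\mathrm{solo}_i(\tau')$. So (8) gives $u_j(\mathrm{solo}_i(\tau'))\ge a_j-(g+1)\eta$. Subtracting these from the total,
$$u_i(\mathrm{solo}_i(\tau'))\le E+\eta-\sum_{j\ne i}a_j+(g^2-1)\eta\le a_i+g^2\eta.$$

Choose $i$ with $a_i\le1/g$, and consider the game whose only profile is $\mathrm{solo}_i(\tau')$. The guarantee requires
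$$\frac{r_1\tau'}R\le U\le\tau'\Big(\frac1g+g^2\eta\Big)+\delta.$$
Hence $r_1/R\le1/g+(g^2+1)/L$. Letting $L\to\infty$ gives $R\ge gr_1$, a contradiction.

**Upper bounds.** The uniform recommender was treated in Appendix C.1. The proofs of Lemmas 5.2 and 5.3 use only deviations to whole feasible plans. They therefore hold for coupled groups, with all maxima and minima taken over feasible plans.

Let $\kappa=1+gr_1\ge2$. On a layer covered by $c\ge1$ outsiders, their credit is at least
$$cf(g+c)=\frac{c}{g+c}\ge\frac{w(c)}{\kappa},$$
since $g\ge K$ and $w(c)\le\min\{1,cr_1\}$. For any plan $b$ of $D$, it follows that
$$\phi_O(d,s_O)\le W(s_O)\le\kappa\,\phi_O(b,s_O).$$

Suppose $M\ge5\kappa\mu$. Lemma 5.3 gives $y\le1/10$ and
$$\mathbb E\,\phi_O(d,s_O)\le\tfrac{38}9\,\kappa y\mu\le yM.$$
By (5), deviating to $d$ earns $D$ at least $\gamma(M)(1-y)>\gamma(\mu)(1-y)$, a contradiction.

Thus $M<5\kappa\mu$, and Lemma 5.2 gives $\mathrm{OPT}<(5gr_1+7)\mu$. Lemma 4.2 completes the proof. ∎
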